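\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\up}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Willshaw learning is information-optimal for familiarity memory from partial cues, with a sharp threshold at the Willshaw load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much information a memory of any kind must retain to recognise sparse patterns from partial cues. There are $M$ random patterns on $m$ neurons, each with $k$ active neurons on average, and a cue keeps a fraction $\rho$ of the activity. Omission errors are forbidden and the commission rate is at most $\epsilon$. Let $M_d=d(m/k)^d\ln k$ be the limiting load of a Willshaw network with synapses of order $d$. We prove that for $M_{d-1}\ll M\le M_d$ the least possible cost tends to exactly $\rho^{-d}\log_2(1/\epsilon)$ bits per pattern, and that inhibitory Willshaw learning attains it. Once the load exceeds $M_d$ by any fixed factor, every memory must pay strictly more. The pattern capacity known for the pairwise Willshaw network is therefore a threshold of the task itself. At that load the network also uses the fewest functional synapses possible. The lower bounds make no assumption on architecture, learning rule or read-out. They rest on an entropy inequality for sparse distributions that look random to all coincidence detectors of order below $d$.
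\end{abstract}

\section{Introduction}
People can tell whether they have seen a picture after a single exposure to thousands of them \citep{Standing1973}. Network models of this ability have been compared through the number of patterns they discriminate, and optimal learning rules have been found within particular families of networks \citep{Bogacz2001,Barrett2008,Greve2009}. \citet{Sacramento2012} studied the binary rule of \citet{Willshaw1969} and its inhibitory form \citep{Knoblauch2010}, in which coincident activity removes a synapse. Using an independence approximation, they found a pattern capacity of $2(m/k)^2\ln k$ for $m$ neurons with $k$ of them active, and an information per surviving synapse that diverges with $k$. They left degraded queries for future work. Behind these comparisons lies a more basic question: could some entirely different memory do the same job with less?

In the task we consider, a list of sparse patterns
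\begin{equation}
\cS=(x^1,\ldots,x^M)
\end{equation}
is presented for learning. Later the memory receives a cue, in which only a fraction $\rho$ of a pattern's activity remains. A cue from a stored pattern must always be accepted. A cue from a novel pattern may be accepted with probability at most $\epsilon$. This is the error criterion of \citet{Sacramento2012}, applied to incomplete cues.

For complete cues the answer is classical. The task is approximate membership, which requires $\log_2(1/\epsilon)$ bits per pattern \citep{Carter1978}. Hashing constructions approach this bound \citep{Mitzenmacher2002,Dietzfelbinger2008}, and the version with both kinds of error is also settled \citep{Guo2026}. Hashing a whole pattern is of no use when part of it is missing, however. Space bounds for filters that tolerate Hamming errors were given by \citet{Goswami2017}, in a different model and without sharp constants. For our task, the best lower bound we know how to obtain from earlier work is $\rho^{-1}\log_2(1/\epsilon)$, by combining the counting argument of \citet{Carter1978} with the inequality of \citet{Bollobas1987} for monotone families. The pairwise Willshaw network spends $\rho^{-2}\log_2(1/\epsilon)$.

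In this article we show that the network's cost is the true one. We first calculate, without an independence approximation, the cost of Willshaw networks of every order $d$ \citep[for higher-order networks in associative recall, see][]{Lowe2026}. We then prove a matching lower bound for arbitrary memories. Next we show that this cost cannot be attained beyond the load at which the Willshaw network breaks down. Finally, we deduce that the synaptic capacity of the inhibitory network is optimal at that load.

\section{Results}
We identify a pattern with its set of active neurons in $[m]=\{1,\ldots,m\}$. Let $f=k/m$, and let $P_t$ be the law under which each neuron is active independently with probability $tf$. The stored patterns are independent with law $P_1$. A cue retains each active neuron independently with probability $\rho$, so a novel cue has law $P_\rho$.

A \emph{memory} consists of a possibly randomised map from $\cS$ to a state $W$, and a discriminator $D(W,y)\in\{0,1\}$. We call it \emph{reliable} if
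\begin{gather}
D(W,y)=1\quad\text{whenever }y\subseteq x^\mu\text{ for some }\mu,\label{eq:omit}\\
p_{01}\equiv\Pr(D(W,y)=1)\le\epsilon\quad\text{for an independent }y\sim P_\rho.\label{eq:commit}
\end{gather}
Every subset of a pattern can occur as a cue, so \eqref{eq:omit} says that the omission probability is zero. Information is measured in nats. We bound the entropy $H(W)$ from above and the mutual information $I(\cS;W)\le H(W)$ from below. The lower bounds therefore hold even if random wiring is supplied free of charge. Define the \emph{Willshaw load} of order $d$ by
\begin{equation}
M_d=d\,f^{-d}\ln k.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\rho,\epsilon\in(0,1)$ and an integer $d\ge1$. Let $m,k,M\to\infty$ with $f\ln k\to0$ and, if $d\ge2$, with $M/M_{d-1}\to\infty$.
\begin{enumerate}
\item[(a)] If $\limsup M/M_d\le1$, there are reliable memories, made of at most two inhibitory Willshaw networks of order $d$, with
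\[ H(W)/M\le\rho^{-d}\ln(1/\epsilon)+o(1). \]
\item[(b)] Every sequence of reliable memories satisfies
\[ \liminf I(\cS;W)/M\ge\rho^{-d}\ln(1/\epsilon). \]
\item[(c)] If $\liminf M/M_d>1$, the inequality in (b) is strict.
\end{enumerate}
\end{theorem}

The assumptions cover both logarithmic and power-law activity. If $k=m^\alpha$ and $M=m^a$, with $0<\alpha<1$ and $a>0$, the optimal number of bits per pattern tends to
\begin{equation}
\rho^{-\lceil a/(1-\alpha)\rceil}\log_2(1/\epsilon).
\end{equation}
Ordinary pairwise synapses are optimal throughout $(m/k)\ln k\ll M\le2(m/k)^2\ln k$.

\subsection{Information cost of inhibitory Willshaw networks}
\label{sec:upper}
Form $n$ disjoint pools of $g$ neurons, with $ng\le m$, and call a pool active when one of its neurons is. The network of order $d$ starts with one synapse for each set of $d$ pools. It deletes a synapse when all its pools are active in a stored pattern. It rejects a cue when all the pools of some surviving synapse are active. Condition \eqref{eq:omit} holds by construction. For $d=2$, $g=1$ and $n=m$ this is the network of \citet{Sacramento2012}, without self-couplings and with the two directions of a pair identified.

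Write $f'=1-(1-f)^g$ and $\Lambda=Mf'^d$, and suppose that
\begin{equation}\label{eq:tuning}
\Lambda\to\infty,\qquad\Lambda f'\to0,\qquad(\rho nf')^de^{-\Lambda}/d!\to\lambda\in(0,\infty).
\end{equation}
Two distinct synapses involve at least $d+1$ pools. A pattern therefore deletes at least one of $r$ given synapses with probability $rf'^d+O_r(f'^{d+1})$. All $r$ survive learning with probability $(1+o(1))e^{-r\Lambda}$, uniformly in their choice.

With probability tending to one, a novel cue activates $(1+o(1))\rho nf'$ pools. Given such a cue, the number of surviving synapses that it activates has $r$-th factorial moment tending to $\lambda^r$. This number is asymptotically Poisson, so $p_{01}\to e^{-\lambda}$. Each synapse has entropy $(1+o(1))\Lambda e^{-\Lambda}$, which gives
\begin{equation}\label{eq:cost}
H(W)\le(1+o(1))\binom nd\Lambda e^{-\Lambda}=(1+o(1))\lambda\rho^{-d}M.
\end{equation}

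To prove (a), suppose first that $M\le(1-\eta)M_d$ for a fixed $\eta>0$. Passing to subsequences, we may assume that $Mf^d$ either diverges or is bounded. In the first case take $g=1$. In the second, take $g\to\infty$ such that $\Lambda\to\infty$ with $\Lambda=o(\ln k)$ and $\Lambda^{d+1}=o(M)$. In both cases $\Lambda f'\to0$. Choose $n$ to satisfy \eqref{eq:tuning}. This is possible because $ng=O(e^{\Lambda/d}/f)=o(m)$. Any $\lambda>\ln(1/\epsilon)$ then gives a reliable memory for large $m$, with cost \eqref{eq:cost}.

If we only know that $\limsup M/M_d\le1$, store a fraction $1-\eta$ of the patterns in a network with commission bound $\epsilon-\eta$. Store the rest in a second network with bound $\eta$, and accept when either network does. The cost per pattern is at most $\rho^{-d}[\ln(1/(\epsilon-\eta))+\eta\ln(1/\eta)]+o(1)$. Letting $\eta\to0$ slowly proves (a).

\subsection{Reduction to a single memory state}
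\label{sec:reduction}
Consider any reliable memory. For a state $w$, let $\Delta_w$ consist of the sets all of whose subsets are accepted. It is a down-set, that is, a family closed under taking subsets. Let $Q_w$ be the conditional law, given $W=w$, of a uniformly chosen stored pattern. Then $Q_W(\Delta_W)=1$ and $\E P_\rho(\Delta_W)\le\epsilon$. Independence of the patterns and convexity of relative entropy give
\begin{equation}\label{eq:info}
I(\cS;W)\ge\sum_\mu I(x^\mu;W)\ge M\,\E\,\KL(Q_W\|P_1).
\end{equation}

For a family $\cH$ of sets of neurons, let $\up\cH$ be the event that a pattern contains a member of $\cH$. It is the firing event of a bank of coincidence detectors. The \emph{width} of $\cH$ is the largest size of a member. The load enters the lower bounds only through the next lemma, which is proved in appendix~\ref{apx:typical}.

\begin{lemma}\label{lem:typical}
There are sets of \emph{typical} states, of probability $1-o(1)$, such that any sequence $Q=Q_w$ arising from typical states with bounded $\KL(Q\|P_1)$ has the following properties.
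\begin{enumerate}
\item[(T1)] $|Q\up\cH-P_1\up\cH|\to0$, uniformly over families of width less than $d$.
\item[(T2)] Under the hypothesis of Theorem~\ref{thm:main}(c), there is a constant $\theta\in(0,1)$ such that the following holds for large $m$. If $\cH$ is a family of $d$-sets with $\lambda=f^d|\cH|\ge1/\ln k$ and $P_1\up\cH\ge(1-\theta)\lambda$, then $Q\up\cH\ge\theta\lambda$.
\end{enumerate}
\end{lemma}

The main work is the following statement about one state at a time.

\begin{proposition}\label{prop:state}
Let $Q=Q_m$ be laws supported on down-sets $\Delta=\Delta_m$. Suppose that $\KL(Q\|P_1)\to\kappa<\infty$, that $P_\rho(\Delta)\to\epsilon\in[0,1]$, and that (T1) holds. Then
\[ \rho^d\kappa\ge\ln(1/\epsilon). \]
If $\epsilon<1$ and the conclusion of (T2) also holds, the inequality is strict.
\end{proposition}

To deduce (b) and (c), take a subsequence along which $I(\cS;W)/M$ tends to its lower limit $b$, which we may assume is finite. By \eqref{eq:info} the pairs $(\KL(Q_W\|P_1),P_\rho(\Delta_W))$ are tight. Along a further subsequence they converge in law to a pair $(\kappa_*,\epsilon_*)$ with $\E\kappa_*\le b$ and $\E\epsilon_*\le\epsilon$. Every point in the support of this pair is the limit of the values at some sequence of typical states. The proposition and Jensen's inequality give
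\[ b\ge\E\kappa_*\ge\rho^{-d}\,\E\ln(1/\epsilon_*)\ge\rho^{-d}\ln(1/\epsilon). \]
This is (b). Equality throughout forces $\epsilon_*=\epsilon$ and $\rho^d\kappa_*=\ln(1/\epsilon)$ almost surely. Under (T2) the proposition excludes this, which proves (c).

\subsection{Information loss in a partial cue}
\label{sec:loss}
We now prove the first part of Proposition~\ref{prop:state}. The neurons are split at random into many colours, so that a cue consists of a fraction $\rho$ of the colours. We divide the relevant information in $Q$ among the sets of colours. By (T1), sets of fewer than $d$ colours receive none. Any larger set survives in the cue with probability at most $\rho^d$.

\paragraph{A limit space.}
Give the neurons independent uniform labels $\tau_i\in(0,1]$, independent of the pattern $x$, and put
\[ y_t=\{i\in x:\tau_i\le t\}. \]
Write $P$ and $Q$ for the laws of $(\tau,x)$ when $x\sim P_1$ and $x\sim Q_m$ respectively. Under $P$, the set $y_t$ has law $P_t$.

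From here on, limits in $m$ are taken along a fixed non-principal ultrafilter. The limits of $P$ and $Q$ are finitely additive on the Boolean algebra of all sequences of events. They extend to probability measures, also written $P$ and $Q$, on the $\sigma$-algebra generated by the clopen sets of its Stone space. Every sequence of events is thus an event in this space, and its probability is the limiting one. Expectations below refer to $P$.

Relative entropy is the supremum of its values on finite partitions from a generating algebra. In the limit space we therefore have $\KL(Q\|P)\le\kappa$. Let $G=dQ/dP$ and $h(z)=z\ln z-z+1$. It suffices to prove the proposition with $\kappa$ replaced by the possibly smaller number $\E h(G)$, and we make this replacement. The event $A=\{y_\rho\in\Delta\}$ has $P(A)=\epsilon$ and $Q(A)=1$. In particular $\epsilon>0$.

\paragraph{Colours.}
For an integer $L$, give neuron $i$ the colour $\lceil L\tau_i\rceil$. For $K\subseteq[L]$, a \emph{$K$-event} is a sequence of events $\{x\in\up{\cH_\tau}\}$ in which each member of $\cH_\tau$ consists of neurons with distinct colours, all in $K$. The family $\cH_\tau$ may depend measurably on the labels. For a non-empty down-set $\cU\subseteq2^{[L]}$, let $\cF_\cU$ be generated by all $K$-events with $K\in\cU$, and put
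\[ G_\cU=\E(G\mid\cF_\cU),\qquad\Phi(\cU)=\E h(G_\cU). \]
The function $\Phi$ is increasing, is at most $\kappa$, and is invariant under permutations of the colours.

Let $\cL=\{K:|K|<d\}$. Given the labels, a finite union of $K$-events with $K\in\cL$ is an event $\up\cH$ of width less than $d$. By (T1), $P$ and $Q$ agree on such unions. Their complements form a $\pi$-system generating $\cF_\cL$, so
\begin{equation}\label{eq:low}
\Phi(\cL)=0.
\end{equation}

The next proof uses the slicing argument of measure-theoretic hypergraph regularity \citep{Elek2012}. What makes it useful here is that slices of coincidence events are again coincidence events, so (T1) continues to apply to them.

\begin{lemma}\label{lem:super}
Let $\cU\subseteq\cV$ be non-empty down-sets, and let $K\notin\cV$ have all its proper subsets in $\cU$. Then
\begin{equation}\label{eq:step}
\Phi(\cU\cup\{K\})-\Phi(\cU)\le\Phi(\cV\cup\{K\})-\Phi(\cV).
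\end{equation}
Consequently, for any two non-empty down-sets,
\begin{equation}\label{eq:super}
\Phi(\cU)+\Phi(\cV)\le\Phi(\cU\cup\cV)+\Phi(\cU\cap\cV).
\end{equation}
\end{lemma}

\begin{proof}
Let $\partial K$ be the family of proper subsets of $K$. We first show that under $P$, the $\sigma$-algebras $\cF_{2^K}$ and $\cF_\cV$ are conditionally independent given $\cF_{\partial K}$.

Let $B$ be a finite Boolean combination of $K$-events. Given $\eta>0$, choose a function $u$ of finitely many generators of $\cF_{\partial K}$ with $\|u-P(B\mid\cF_{\partial K})\|_1\le\eta$. For each $m$, the function $\one_B-u$ depends only on the labels and on the activity of neurons with colours in $K$.

Let $B'$ be a finite Boolean combination of generators of $\cF_\cV$. For each $m$ and $\tau$, fix the activity of the neurons with colours outside $K$ at a value that maximises the conditional expectation of $(\one_B-u)\one_{B'}$. This turns each $K'$-event into a $(K\cap K')$-event. For $K'\in\cV$ we have $K\cap K'\ne K$, so $B'$ becomes an event $B''\in\cF_{\partial K}$. Since the neurons are independent under $P$,
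\[ \E[(\one_B-u)\one_{B'}]\le\E[(\one_B-u)\one_{B''}]\le\eta. \]
Minimising instead gives the lower bound $-\eta$. Hence $P(B\mid\cF_\cV)=P(B\mid\cF_{\partial K})$, as claimed.

Since $\partial K\subseteq\cU\subseteq\cV$, it follows that $\cF_{\cU\cup\{K\}}$ and $\cF_\cV$ are conditionally independent given $\cF_\cU$. Thus $G_{\cU\cup\{K\}}G_\cV/G_\cU$, taken as zero where $G_\cU=0$, is a probability density. The relative entropy of $G_{\cV\cup\{K\}}$ with respect to it is non-negative, which is \eqref{eq:step}. For \eqref{eq:super}, add the members of $\cU\setminus\cV$ in order of size to both $\cU\cap\cV$ and $\cV$.
\end{proof}

For a set $J$ of $\ell$ colours, define
\[ \Psi(\ell)=\Phi(2^J),\qquad\Psi^+(\ell)=\Phi(2^J\cup\cL). \]
We now argue as in the chain-rule proof of Shearer's inequality \citep[for the inequality, see][]{Chung1986}. Fix $J_0\subseteq[L]$. Starting from $2^{J_0}\cup\cL$, add all remaining sets $K$ in order of size, and let $\delta_K\ge0$ be the increments of $\Phi$. They sum to at most $\kappa-\Psi^+(|J_0|)$. If we start instead from $2^{J\cap J_0}\cup\cL$ and add only those $K$ contained in $J$, then \eqref{eq:step} gives
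\[ \Psi^+(\ell)\le\Psi^+(|J\cap J_0|)+\sum_{K\subseteq J}\delta_K. \]
Every added set has at least $d$ elements. Averaging over uniformly chosen $J$ yields
\begin{equation}\label{eq:shearer}
\Psi^+(\ell)\le\E_J\Psi^+(|J\cap J_0|)+(\ell/L)^d\bigl(\kappa-\Psi^+(|J_0|)\bigr).
\end{equation}
Taking $J_0=\emptyset$ and using \eqref{eq:low}, we arrive at the entropy inequality
\begin{equation}\label{eq:contract}
\Psi(\ell)\le\Psi^+(\ell)\le(\ell/L)^d\kappa.
\end{equation}

\paragraph{Arbitrary discriminators.}
Inequality \eqref{eq:contract} concerns only information visible to coincidence detectors. We must show that an arbitrary discriminator sees nothing else. This is where the absence of omissions is needed, because it makes $\Delta$ a down-set. The following consequence of the structure theorem of \citet{Hatami2012} is derived in appendix~\ref{apx:width}.

\begin{lemma}\label{lem:width}
Let $0<\eta<1-\rho$ and $f\le1/2$. For each down-set $\Delta$ there is $t\in[\rho,\rho+\eta]$ with the following property. For every $\gamma>0$, the event $\Delta$ agrees, outside a set of $P_t$-probability at most $\gamma$, with a Boolean combination of at most $2w+2$ events $\up\cH$ of width at most $w$. Here $w$ depends only on $\eta$ and $\gamma$.
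\end{lemma}

Let $t_m$ be given by the lemma and put $A_\eta=\{y_{t_m}\in\Delta\}$. Then $A_\eta\subseteq A$ and $Q(A_\eta)=1$. Let $J=[\lceil(\rho+\eta)L\rceil]$.

Given $y_{t_m}$, the labels of its elements are independent and uniform on $(0,t_m]$. If $y_{t_m}$ contains a member of a family $\cH$ of width at most $w$, the first such member therefore has a repeated colour with probability at most $w^2/(\rho L)$. Keeping only the members whose labels are at most $t_m$ and whose colours are distinct, we see that
\begin{equation}\label{eq:rainbow}
\{y_{t_m}\in\up\cH\}\text{ differs from a $J$-event with $P$-probability at most }w^2/(\rho L).
\end{equation}
By Lemma~\ref{lem:width}, as $L\to\infty$ there are events in $\cF_{2^J}$ that converge to $A_\eta$ in $P$-measure. They also converge in $Q$-measure, since $Q\ll P$. The data processing inequality and \eqref{eq:contract} give
\begin{equation}\label{eq:sandwich}
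\ln\frac1\epsilon\le\ln\frac1{P(A_\eta)}\le\liminf_{L\to\infty}\Psi(|J|)\le(\rho+\eta)^d\kappa.
\end{equation}
Letting $\eta\to0$ proves the first part of Proposition~\ref{prop:state}, and with it Theorem~\ref{thm:main}(b).

\subsection{Loads above the Willshaw load}
\label{sec:strict}
Assume now that (T2) holds and that $\rho^d\kappa=\ln(1/\epsilon)$ with $\epsilon<1$. We show that this equality forces even very small cues to be revealing, and then that (T2) forbids this. In this section, $o(1)$ refers to $L\to\infty$.

\paragraph{Equality determines the law of the cue.}
By \eqref{eq:sandwich}, $P(A\setminus A_\eta)\to0$ as $\eta\to0$. A diagonal choice gives integers $\ell\ge\rho L$ with $\ell/L\to\rho$, and events $A'_L\in\cF_{2^{[\ell]}}$ converging to $A$ in measure. Data processing and \eqref{eq:contract} imply
\begin{equation}\label{eq:tight}
\Psi(\ell)=\rho^d\kappa+o(1),\qquad\Psi^+(\ell)=\rho^d\kappa+o(1).
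\end{equation}
The partition into $A'_L$ and its complement accounts for all but $o(1)$ of $\Psi(\ell)$. By the chain rule and Pinsker's inequality,
\begin{equation}\label{eq:conditioned}
\sup\bigl\{|Q(B)-P(B\mid A)|:B\in\cF_{2^{[\ell]}}\bigr\}=o(1).
\end{equation}
Statement \eqref{eq:rainbow} also holds with $t_m=\rho$ and $J=[\ell]$. Hence, for every sequence of families of bounded width,
\begin{equation}\label{eq:agree}
Q(y_\rho\in\up\cH)=P(y_\rho\in\up\cH\mid A).
\end{equation}

\paragraph{Equality passes to smaller cues.}
We claim that for each $t=\rho^j$ with $j\ge2$,
\begin{equation}\label{eq:flat}
\Psi(\lfloor tL\rfloor)=t^d\kappa+o(1).
\end{equation}
By \eqref{eq:super} and monotonicity, $\Psi^+$ is a convex increasing sequence in $[0,\kappa]$. Away from the endpoint $L$, changing its argument by $o(L)$ therefore changes its value by $o(1)$. Apply \eqref{eq:shearer} with $|J_0|=\lfloor tL\rfloor$ for any fixed $t\in(0,1)$. Since $|J\cap J_0|/L\to\rho t$ in probability, \eqref{eq:tight} gives
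\[ \Psi^+(\lfloor\rho tL\rfloor)\ge\rho^d\,\Psi^+(\lfloor tL\rfloor)-o(1). \]
Induction on $j$, together with \eqref{eq:contract}, proves \eqref{eq:flat} with $\Psi^+$ in place of $\Psi$.

To compare the two, take $J_0=[\lfloor tL\rfloor]$. For $J\supseteq J_0$ put
\[ \Gamma(|J|)=\Phi\bigl(2^{J_0}\cup(\cL\cap2^J)\bigr). \]
This sequence is also convex and increasing. Applying \eqref{eq:super} to $2^{[\ell]}$ and $2^{J_0}\cup\cL$ gives $\Gamma(L)-\Gamma(\ell)\le\Psi^+(\ell)-\Psi(\ell)=o(1)$. By convexity,
\[ \Psi^+(|J_0|)-\Psi(|J_0|)=\Gamma(L)-\Gamma(|J_0|)\le\frac L{L-\ell}\bigl(\Gamma(L)-\Gamma(\ell)\bigr)=o(1), \]
which proves \eqref{eq:flat}.

\paragraph{Small cues must sometimes be nearly decisive.}
Keep $t$ and $J_0$, and write $G_0=G_{2^{J_0}}$. For $0<s<1$ the mixture $(1-s)Q+sP$ also satisfies \eqref{eq:low}. It therefore satisfies \eqref{eq:contract}, with its own relative entropy in place of $\kappa$. Put
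\[ h_s(z)=h(z)-h((1-s)z+s)\ge0. \]
Subtracting the inequality for the mixture from \eqref{eq:flat}, and using $G=0$ outside $A$, we obtain
\begin{equation}\label{eq:mix}
\E h_s(G_0)\ge t^d\,\E h_s(G)-o(1)\ge t^d(1-\epsilon)h_s(0)-o(1).
\end{equation}
Here $h_s(0)=s\ln(e/s)$, and $h_s(z)\le h_s(0)$ on $[0,1]$. Let $\beta=\theta/16$. For $z\ge\beta$, convexity gives $h_s(z)\le s(z-1)\ln z\le C_\beta sh(z)$. Consequently
\[ \E h_s(G_0)\le h_s(0)P(G_0<\beta)+C_\beta st^d\kappa. \]
Choose $s$ so small that $C_\beta\kappa/\ln(e/s)\le(1-\epsilon)/3$. Then \eqref{eq:mix} shows that $N=\{G_0<\beta\}$ has probability $P(N)\ge\frac23(1-\epsilon)t^d-o(1)$. By definition, $Q(N)\le\beta P(N)$.

Take $L$ large, use \eqref{eq:conditioned}, and approximate $N$ by a finite Boolean combination of $J_0$-events. For every $t=\rho^j$ with $j\ge2$, we obtain a sequence of events $N$ that depend only on $(\tau,y_t)$ and satisfy
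\begin{equation}\label{eq:decisive}
P(N)\ge\tfrac12(1-\epsilon)t^d,\qquad P(N\mid A)\le\tfrac18\theta P(N).
\end{equation}

An event of probability of order $t^d$ should be attributable to $d$ active neurons. Above the Willshaw load, however, too few sets of $d$ neurons are rare among the stored patterns. Appendix~\ref{apx:moments} turns this into a proof of the following lemma.

\begin{lemma}\label{lem:small}
Suppose that (T1), the conclusion of (T2), and \eqref{eq:agree} hold. For all sufficiently small $t$, no sequence of events depending only on $(\tau,y_t)$ satisfies \eqref{eq:decisive}.
\end{lemma}

This contradiction completes the proofs of Proposition~\ref{prop:state} and Theorem~\ref{thm:main}.

\subsection{Optimal synaptic capacity}
The information bound also limits the number of functional synapses, which is the resource counted by \citet{Knoblauch2010} and \citet{Sacramento2012}.

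\begin{corollary}
Let $k\to\infty$, $f\ln k\to0$ and $M=(1+o(1))M_2$. Suppose that the state of a reliable memory is an $m\times m$ matrix with entries in a fixed finite set. Whatever the learning rule and discriminator, the expected number $F$ of non-zero entries satisfies
\[ F\ge(1-o(1))\,\rho^{-2}(m/k)^2\ln(1/\epsilon). \]
\end{corollary}

\begin{proof}
If there are $v$ non-zero values, subadditivity and concavity of entropy give $H(W)\le F\ln(evm^2/F)$. The right side increases with $F$ for $F\le m^2$. If $F\le cf^{-2}$ for a constant $c$, it follows that $H(W)\le(c+o(1))M_2$. Theorem~\ref{thm:main}(b) with $d=2$ forces $c\ge\rho^{-2}\ln(1/\epsilon)$.
\end{proof}

The full pairwise network satisfies \eqref{eq:tuning} at $M=\lfloor f^{-2}\ln(\rho^2k^2/2\lambda)\rfloor$, where it keeps $(1+o(1))\lambda\rho^{-2}f^{-2}$ synapses on average. Letting $\lambda$ decrease slowly to $\ln(1/\epsilon)$ attains the bound. At its own limiting load, the network thus stores
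\[ \frac MF=(2+o(1))\frac{\rho^2\ln k}{\ln(1/\epsilon)} \]
patterns per functional synapse, counting each pair once. No network with finitely many synaptic values does asymptotically better at that load.

\section{Discussion}
With complete cues, the Willshaw rule is one of many ways to reach the information bound, and that bound does not depend on the load. Partial cues change this. The optimal cost depends on the load and is multiplied by $1/\rho$ each time one order of coincidences is exhausted. On each plateau, a local one-shot rule with binary synapses is as economical as an encoder that sees all the patterns at once and has unlimited computing power. The load $2(m/k)^2\ln k$, derived by \citet{Sacramento2012} for one network, marks the end of the pairwise plateau for every memory.

The results are asymptotic, with $\rho$, $\epsilon$ and $d$ fixed, and the proof gives no useful rate of convergence. They count what is retained after learning. The inhibitory network still needs its unpruned contacts while it learns.

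Two questions remain open. For $M=cM_d$ with fixed $c>1$, we have shown that the cost exceeds $\rho^{-d}\ln(1/\epsilon)$ and that it reaches the next plateau as $c\to\infty$, but we have not found its value in between. Our lower bound also relies on the monotonicity that follows from forbidding omissions. It does not cover a positive omission rate or cues with spurious activity.

\appendix
\section{Derivation of the properties of typical states}
\label{apx:typical}
Let $\widehat P$ be the empirical law of the stored patterns, so that $Q_W=\E(\widehat P\mid W)$.

\paragraph{Property (T1).}
There is nothing to prove for $d=1$. For $d\ge2$ we first discard rarely used detectors, adapting the sparsification method of \citet{Lovett2020} to sparse patterns.

Order the members of a family $\cH$ of width less than $d$. For $S\in\cH$, let $q_t(S)$ be the $P_t$-probability that $x\cup S$ contains no earlier member. Then $S$ is the first member contained in $x$ with probability $(tf)^{|S|}q_t(S)$, and these probabilities sum to at most one. A sample from $P_1$ can be coupled to contain two independent samples from $P_{1/2}$. Hence $q_1(S)\le q_{1/2}(S)^2$, and
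\[ \sum_{S\in\cH}f^{|S|}\sqrt{q_1(S)}\le2^d. \]
The subfamily $\cH'=\{S:q_1(S)\ge\gamma\}$ therefore satisfies
\begin{equation}\label{eq:sparse}
P_1(\up\cH\setminus\up{\cH'})\le2^d\sqrt\gamma,
\end{equation}
and it has at most $f^{-j}/\gamma$ members of each size $j<d$.

For fixed $\gamma$, the number of families obeying these size bounds is
\[ \exp\bigl(O_\gamma(f^{-(d-1)}\ln k)\bigr)=e^{o(M)}. \]
By Hoeffding's inequality, the expected maximum of $|\widehat P\up{\cH'}-P_1\up{\cH'}|$ over these families tends to zero. By Jensen's inequality the same holds with $Q_W$ in place of $\widehat P$. It still holds if $\gamma\to0$ slowly enough. Markov's inequality now gives a set of states of probability $1-o(1)$ on which the maximum is $o(1)$.

Finally, for any event $B$ we have $Q(B)\ln(1/P_1(B))\le\KL(Q\|P_1)+\ln2$. When the relative entropy is bounded, \eqref{eq:sparse} thus extends the conclusion uniformly to all $\cH$.

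\paragraph{Property (T2).}
Suppose that $M\ge cM_d$ with $c>1$. For a family $\cH$ as in (T2), Chernoff's bound gives
\[ \Pr\bigl(\widehat P\up\cH<2\theta\lambda\bigr)\le e^{-a_\theta\lambda M},\qquad a_\theta=1-3\theta-2\theta\ln\frac{1-\theta}{2\theta}. \]
Choose $\theta$ so small that $ca_\theta>1$. For $\lambda\ge1/\ln k$, the number of families with $r=\lambda f^{-d}$ members is at most
\[ (ek^d/\lambda)^r\le\exp\bigl((1+o(1))\lambda M_d\bigr). \]
Since $\lambda M_d=rd\ln k$, a union bound over all these families and all $r\ge1$ tends to zero. With probability $1-o(1)$, then, $\widehat P\up\cH\ge2\theta\lambda$ for all of them at once. We require of a typical state that this event have conditional probability at least $1/2$. This removes states of total probability $o(1)$ and gives (T2). \qed

\section{Derivation of the bounded-width approximation}
\label{apx:width}
We use the following result of \citet[Theorem 2.8 and Remark 2.9 in the arXiv version]{Hatami2012}. Let $\psi$ be a Boolean function of independent bits with bias $p\le1/2$. Let $\mathcal I$ be its total influence: the sum over coordinates of the probability that resampling the coordinate changes $\psi$. For every $\gamma>0$ there are increasing functions $u_S:\{0,1\}^S\to\{0,1\}$, for $S\subseteq[m]$, and a Boolean function $\psi'$, with the following properties. If
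\[ U(x)=\bigcup\{S:u_S(x\cap S)=1\}, \]
then $\psi'(x)$ is determined by $(U(x),x\cap U(x))$, and
\[ \Pr(\psi\ne\psi')\le\gamma,\qquad\E|U(x)|\le\exp\bigl(10^{10}\gamma^{-2}\lceil\mathcal I\rceil^2\bigr). \]

By the mean value theorem, some $t\in[\rho,\rho+\eta]$ has $|dP_t(\Delta)/dt|\le1/\eta$. At bias $p=tf$, the Margulis--Russo formula for the monotone function $\psi=\one_\Delta$ gives
\[ \mathcal I=2t(1-p)\,|dP_t(\Delta)/dt|\le2/\eta. \]
Apply the result above with $\gamma/2$. By Markov's inequality, there is $w=w(\eta,\gamma)$ with $P_t(|U(x)|>w)\le\gamma/2$.

Call a set $C$ \emph{supported} if $C\subseteq U(C)$, and put $C(x)=x\cap U(x)$. The map $U$ is increasing, and $C(x)$ agrees with $x$ on $U(x)$, so $U(C(x))=U(x)$. It follows that $C(x)$ is supported, that it contains every supported subset of $x$, and that $\psi'(x)=\psi'(C(x))$.

For $0\le r\le w$, let $\cH_r$ be the family of supported sets of size $r$. Let $\cH_r^1$ consist of those on which $\psi'=1$. Whenever $|U(x)|\le w$, we have $\psi'(x)=1$ exactly when $x\in\up{\cH_r^1}$ for the largest $r\le w$ such that $x\in\up{\cH_r}$. This is the required Boolean combination. \qed

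\section{Derivation of the estimate for small cues}
\label{apx:moments}
We prove Lemma~\ref{lem:small}. Calculations are made at finite $m$, and the limit in $m$ is taken before any other. Put $p=\rho f$ and expand
\[ \phi(y)\equiv\frac{\one_\Delta(y)}{P_\rho(\Delta)}=\sum_{S\subseteq[m]}c(S)\prod_{i\in S}(\one_{[i\in y]}-p),\qquad c(\emptyset)=1. \]
The function $\phi$ is bounded, and so are its discrete derivatives in at most $d$ coordinates. Parseval's identity for the derivative in the coordinates $T$ gives
\begin{equation}\label{eq:codegree}
\sum_{S\supseteq T,\ |S|\le d}f^{|S\setminus T|}c(S)^2\le C\qquad(|T|\le d),
\end{equation}
where $C$ depends only on $\rho$, $\epsilon$ and $d$. Controlling moments through such derivative norms is the idea behind global hypercontractivity \citep{Keevash2024}. We need the exact leading term, so we calculate directly.

\paragraph{Large coefficients are rare.}
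For $0<\eta<1$, call $S$ \emph{exceptional} if $1\le|S|<d$ and $|c(S)|>\eta$, or if $|S|=d$ and $|c(S)|>1-\theta/4$. Give $S$ the weight $f^{|S|}$. We claim that for every $\eta$, the total weight of the exceptional sets tends to zero.

We use induction on the size $j$, for all $\eta$ simultaneously. Let $\cH$ be the family of exceptional $j$-sets. By \eqref{eq:codegree},
\begin{equation}\label{eq:degrees}
f^{j-|T|}\,|\{S\in\cH:S\supseteq T\}|=O(1)\quad\text{uniformly in }T.
\end{equation}
Fix a small $\eta'>0$. Remove from $\cH$ the sets having a non-empty proper subset $T$ with $|c(T)|>\eta'$. By induction and \eqref{eq:degrees}, this removes weight $o(1)$. Since $\phi$ is decreasing,
\[ r(S)\equiv\E_{P_\rho}(\phi\mid S\subseteq y)=\sum_{T\subseteq S}c(T)(1-p)^{|T|}\le1. \]
For the remaining sets, $r(S)$ is within $2^d\eta'+o(1)$ of $1+c(S)$. If $\eta'$ is small enough, their coefficients are therefore negative, and $r(S)\le r_*$. Here $r_*=1-\eta/2$ when $j<d$, and $r_*=\theta/2$ when $j=d$.

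Suppose that the remaining weight has a positive limit $\omega$, which is finite by \eqref{eq:degrees}. The same bound shows that the sum of $f^{|S\cup S'|}$ over distinct pairs in $\cH$ is $O(\omega)$. Keep each member independently with a small fixed probability $\sigma$. By Chebyshev's and Markov's inequalities, some outcome $\cH'$ has weight $\lambda\to\sigma\omega$ and pair sum $O(\sigma^2\omega)$. Bonferroni's inequality gives
\[ P_1\up{\cH'}\ge(1-O(\sigma))\lambda. \]
On the other hand, a member contained in $x$ survives in $y_\rho$ with probability $\rho^j$. In the limit, \eqref{eq:agree} and a union bound give
\[ \rho^jQ\up{\cH'}\le Q(y_\rho\in\up{\cH'})=P(y_\rho\in\up{\cH'}\mid A)\le\rho^j\lambda r_*. \]
For small $\sigma$, these two bounds contradict (T1) if $j<d$ and (T2) if $j=d$. This proves the claim.

\paragraph{The conditional expectation.}
For $t<\rho$, we have
\[ Z\equiv\E(\phi(y_\rho)\mid\tau,y_t)=\sum_Sc(S)\prod_{i\in S}\xi_i,\qquad\xi_i=\one_{[i\in y_t]}+f\one_{[t<\tau_i\le\rho]}-p. \]
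The $\xi_i$ are independent and centred, and $\E|\xi_i|^r\le tf+f^2$ for $r\ge2$. Write $Z=1+Y+R$, where $Y$ contains the non-exceptional terms with $1\le|S|\le d$. By the claim and \eqref{eq:codegree}, the exceptional terms have vanishing variance. Parseval's identity for $\phi$ bounds the terms with $|S|>d$, so in the limit
\begin{equation}\label{eq:remainder}
\E R^2\le\epsilon^{-1}(t/\rho)^{d+1}.
\end{equation}

Fix an even $q>2^{d+1}$ and expand $\E Y^q$ over tuples $(S_1,\ldots,S_q)$. A tuple contributes only if each neuron in its union belongs to at least two of the sets. If the union has $v$ neurons, the contribution has absolute value at most $(tf+f^2)^v\prod_a|c(S_a)|$. There are finitely many intersection patterns. For each of them we have
\begin{equation}\label{eq:diagram}
f^v\sum\prod_a|c(S_a)|\le C_q,
\end{equation}
where the sum runs over tuples with that pattern.

To see this, we iterate H\"older's inequality, in the manner of \citet{Finner1992}. Regard each $|c(S_a)|$ as a function of its neurons, equal to zero on repeated arguments, and give each neuron mass $f$. Sum out the $v$ variables in order of increasing multiplicity. At each step, use H\"older's inequality with exponent equal to that multiplicity. The result is a product of iterated norms whose exponents are at least two and do not decrease from the inside outwards. The vector of reciprocal exponents is a convex combination of vectors $(\frac12,\ldots,\frac12,0,\ldots,0)$. By H\"older's inequality again, each iterated norm is at most a weighted geometric mean of norms with inner exponents $2$ and outer exponents $\infty$. These are bounded by \eqref{eq:codegree}, which proves \eqref{eq:diagram}.

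We now distinguish three cases.
\begin{enumerate}
\item Patterns with $v>d$ contribute $O_q(t^{d+1})$.
\item Tuples in which all the sets equal one $d$-set contribute at most $Ct^d(1-\theta/4)^{q-2}$.
\item In any other pattern, $v\le d$ and some set has size less than $d$. Some set also occurs at least three times. If the repeated set has size less than $d$, delete one copy of it. Otherwise it is the whole union, and we delete any smaller set. Every neuron is still covered twice, and the deleted factor is at most $\eta$. By \eqref{eq:diagram} for the shorter tuple, these patterns contribute $O_q(\eta)$.
\end{enumerate}
Thus, with $C_q$ independent of $t$ and $\eta$,
\begin{equation}\label{eq:moment}
\E Y^q\le Ct^d(1-\theta/4)^{q-2}+C_q(t^{d+1}+\eta).
\end{equation}

Suppose that \eqref{eq:decisive} holds for arbitrarily small $t$. Since $P(N\mid A)=\E(\one_NZ)$, H\"older's inequality gives
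\[ 1-\frac\theta8\le\frac{\E[\one_N(1-Z)]}{P(N)}\le\left(\frac{\E Y^q}{P(N)}\right)^{1/q}+\left(\frac{\E R^2}{P(N)}\right)^{1/2}. \]
Insert \eqref{eq:remainder}, \eqref{eq:moment} and $P(N)\ge(1-\epsilon)t^d/2$. Let $\eta\to0$, then $t\to0$, and finally $q\to\infty$. The resulting upper bound tends to $1-\theta/4$, a contradiction. \qed

\end{document}
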